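\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\mathcal{O}(\Omega)}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\circphi}{\mathring{\varphi}}
\newcommand{\dx}{\,\mathrm{d}x}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{From low-regret to no-regret shapes under missing Dirichlet data:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A tracking-type shape optimization problem for the Poisson equation is considered, in which part of the Dirichlet datum is only known to lie between two bounds. The shapes are generated by deformation fields from a ball of radius less than one in $W^{3,\infty}$ which vanish to first order on the outer boundary. Kunisch and Simon proved that the low-regret deformation fields converge, along subsequences, to a no-regret deformation field as the regularization parameter tends to zero. A short proof of this theorem is given, together with the existence of minimizers and the first order bound on the gap between the optimal values. The limit is taken for one value of the missing datum at a time, so that a single energy estimate on the reference domain suffices. No adjoint state, elliptic regularity or uniform extension operator is needed. The proof applies to a $C^1$ reference domain, with source and target in $L^2$ and boundary data in $H^{1/2}$.
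\end{abstract}

\section{Introduction}

This note is concerned with the link between two formulations of an optimization problem with incomplete data. In the no-regret formulation one minimizes the largest loss, relative to a reference decision, that the unknown data can cause. In the low-regret formulation large values of the unknown data are discounted by a quadratic term with weight $\varepsilon>0$. For a shape optimization problem with missing Dirichlet data, the main result of K.~Kunisch and J.S.H.~Simon \cite[Theorem 3]{KS} says that the second formulation approximates the first as $\varepsilon\to0$. Our purpose is to give a simpler proof.

We recall the setting. Let $D\subset\R^d$, $d\in\{2,3\}$, be a bounded domain and let $S$ be a subdomain with $\overline S\subset D$. The reference domain $\Omega=D\setminus\overline S$ has outer boundary $\Sigma=\partial D$ and inner boundary $\Gamma=\partial S$. For a fixed $0<c<1$ the admissible deformation fields are
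\[
\Om=\{\varphi\in W^{3,\infty}(D;\R^d):\ \|\varphi\|_{W^{3,\infty}}\le c,\ \ \varphi=0\text{ and }D\varphi=0\text{ on }\Sigma\},
\]
and convergence in $\Om$ means convergence in $C^2(\overline D;\R^d)$.\footnote{The norm is understood to dominate the supremum of the operator norm of $D\varphi$. This serves only to make $I+\varphi$ a diffeomorphism, as it is taken to be in \cite{KS}. The definition in \cite{KS} also asks that the deformed domain stay within $D$. Apart from the fixed boundary $\Sigma$, this holds automatically by Lemma~\ref{lem:fields}.} We write $\tau_\varphi=I+\varphi$, $\Omega(\varphi)=\tau_\varphi(\Omega)$ and $\Gamma(\varphi)=\tau_\varphi(\Gamma)$. The observation domain $\omega$ is contained in every $\Omega(\varphi)$.

For $F\in L^2(D)$ and $h\in H^{1/2}(\Sigma)$, let $U_\varphi(F,h)$ be the weak solution of
\begin{equation}\label{eq:poisson}
-\Delta U=F\ \text{ in }\Omega(\varphi),\qquad U=0\ \text{ on }\Gamma(\varphi),\qquad U=h\ \text{ on }\Sigma,
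\end{equation}
extended by zero to $D$. Given a source $f$, a reference boundary value $g_r$ and a target $u_d$, the cost is
\[
J(\varphi,g)=\frac12\int_\omega|U_\varphi(f,g_r+g)-u_d|^2\dx .
\]
The missing part $g$ of the boundary value ranges over
\[
\Q=\{g\in H^{1/2}(\Sigma):\ g_a\le g\le g_b\text{ a.e. on }\Sigma\},
\]
where $g_a,g_b\in H^{1/2}(\Sigma)$ and $g_a\le0\le g_b$. Let $J_1(\varphi,g)=J(\varphi,0)+\partial_gJ(\varphi,0)g$ be the linearized cost, and fix a reference field $\circphi\in\Om$. The regret of $\varphi$ for the datum $g$ is
\[
R(\varphi,g)=J_1(\varphi,g)-J_1(\circphi,g).
\]
The \emph{no-regret} and the \emph{low-regret} problem consist in minimizing over $\Om$, respectively,
\begin{equation}\label{eq:functionals}
J^*(\varphi)=\sup_{g\in\Q}R(\varphi,g)
\qquad\text{and}\qquad
J_\varepsilon(\varphi)=\sup_{g\in\Q}\Big[R(\varphi,g)-\frac\varepsilon2\|g\|_{L^2(\Sigma)}^2\Big].
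\end{equation}
Under Assumption~\ref{ass} below, we prove that both problems have solutions and that every accumulation point of low-regret solutions as $\varepsilon\to0$ solves the no-regret problem.

\subsection{Reformulation via superposition}

By linearity $U_\varphi(f,g_r+g)=u(\varphi)+v(\varphi,g)$, where $u(\varphi)=U_\varphi(f,g_r)$ and $v(\varphi,g)=U_\varphi(0,g)$. Expanding the square in $J$ and dropping the term that is quadratic in $g$ gives
\begin{equation}\label{eq:J1}
J_1(\varphi,g)=\frac12\int_\omega|u(\varphi)-u_d|^2\dx+\int_\omega(u(\varphi)-u_d)\,v(\varphi,g)\dx .
\end{equation}
This is the only representation that we use. For fixed $g$ it involves just two solutions of \eqref{eq:poisson} with fixed data, and both enter only as elements of $L^2(\omega)$.

\begin{remark}\label{rem:same}
The functionals \eqref{eq:functionals} are those of \cite{KS}, where they are rewritten with the adjoint state $w(\varphi)\in H_0^1(\Omega(\varphi))$ solving $-\Delta w=\chi_\omega(u(\varphi)-u_d)$. Indeed, testing the equation for $v=v(\varphi,g)$ with $w$ gives $\int_{\Omega(\varphi)}\nabla v\cdot\nabla w\dx=0$. By Green's formula the last integral in \eqref{eq:J1} is therefore $-\langle\partial_\nu w(\varphi),g\rangle_\Sigma$, and
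\[
R(\varphi,g)=J(\varphi,0)-J(\circphi,0)+\langle\partial_\nu w(\circphi)-\partial_\nu w(\varphi),g\rangle_\Sigma .
\]
Inserting this into \eqref{eq:functionals} yields the expressions for $J^*$ and $J_\varepsilon$ in \cite[Section 2.2]{KS}.
\end{remark}

\subsection{Related literature and novelty}

No-regret and low-regret controls were introduced by J.L.~Lions \cite{Lions}, following the notion of regret of L.J.~Savage \cite{Savage}. For linear distributed systems, O.~Nakoulima et al.\ \cite{NOV} proved that low-regret controls converge to the no-regret control. M.~Abdelli and C.~Castro \cite{AC} recently obtained strong convergence for a wave equation, by a comparison and lower semicontinuity argument. In these works the spatial domain is fixed.

For the present problem the only earlier proof known to us is that of \cite{KS}. It starts from the boundary representation in Remark~\ref{rem:same} and controls the regret uniformly in $g$, which requires the convergence of $\partial_\nu w(\varphi_n)$ in $L^2(\Sigma)$. This is derived from the uniform cone property, uniform extension operators, compactness of characteristic functions, a weak limit in the coupled state and adjoint system, and $H^2$ bounds that are uniform over the domains. The functionals are then compared through maximizers of the inner problems.

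The simplification rests on the observation that uniformity in $g$ is not needed. Both the existence and the convergence of minimizers follow once $R(\cdot,g)$ is continuous for each single $g$. By \eqref{eq:J1} this asks only for continuity of the solution of \eqref{eq:poisson} in $L^2$, which we obtain by subtracting two weak formulations on $\Omega$. All the steps just listed are thereby avoided. The remaining tools are the Arzel\`a--Ascoli, Banach fixed point, inverse function and Lax--Milgram theorems, the Poincar\'e inequality on $\Omega$, and changes of variables.

None of the individual devices is new. Transport to a reference domain is the method of F.~Murat and J.~Simon \cite{MS}, see also \cite[Chapter 5]{HP}, and Lemma~\ref{lem:comp} and Proposition~\ref{prop:state} are standard in that theory; we prove them in full. The same transport is used in \cite[Section 4]{KS} to differentiate the cost, under stronger assumptions on the data. The final passage to the limit is the classical argument for increasing families of lower semicontinuous functionals \cite[Chapters 5 and 7]{DM}. Freezing the parameter under a supremum is also common in minimax control, see e.g.\ the proof of \cite[Lemma 2.2]{Sc}. The bound in Lemma~\ref{lem:gap} is \cite[Lemma 3]{KS}, and it is the usual estimate for smoothed maxima \cite{Nesterov}. Our contribution is the reduction of the theorem to these elementary facts.

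Section~\ref{sec:existence} contains the continuity of the state and the existence of minimizers. The convergence theorem is proved in Section~\ref{sec:limit}, and Section~\ref{sec:conclusion} comments on the scope of the argument.

\section{Existence Analysis}\label{sec:existence}

We first show that the regret for a fixed datum depends continuously on the deformation field. The solvability of both regret problems will follow at once.

\subsection{Analysis of the state equation}

The following hypotheses are in force throughout.

\begin{assumption}\label{ass}
The domain $\Omega$ is of class $C^1$, and $f\in L^2(D)$, $g_r\in H^{1/2}(\Sigma)$, $u_d\in L^2(\omega)$.
\end{assumption}

They are implied by \cite[Assumption 1]{KS}, where $\Omega$ is of class $C^{2,1}$, $f\in L^2(D)$, $g_r\in H^{3/2}(\Sigma)$ and $u_d\in H^1(\omega)$.

\begin{lemma}\label{lem:fields}
The set $\Om$ is compact. For each $\varphi\in\Om$, the map $\tau_\varphi$ is a $C^1$ diffeomorphism of $\overline D$ onto itself which fixes every point of $\Sigma$.
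\end{lemma}

\begin{proof}
Since $\Om$ is bounded in $W^{3,\infty}(D;\R^d)=C^{2,1}(\overline D;\R^d)$, it is relatively compact in $C^2(\overline D;\R^d)$ by the Arzel\`a--Ascoli theorem. It is closed, because the boundary conditions pass to the limit and the norm is weakly-$*$ lower semicontinuous.

Extended by zero, $\varphi$ is a $C^1$ map on $\R^d$ with $|D\varphi|\le c<1$. For each $z\in\R^d$ the contraction $x\mapsto z-\varphi(x)$ has exactly one fixed point, so $\tau_\varphi$ is a bijection of $\R^d$. As $I+D\varphi$ is invertible, it is a $C^1$ diffeomorphism. It fixes every point outside $D$, and hence maps $D$ onto $D$.
\end{proof}

In particular $\Omega(\varphi)\subset D$ is a $C^1$ domain with boundary $\Sigma\cup\Gamma(\varphi)$. By the Lax--Milgram theorem there is exactly one $U\in H^1(\Omega(\varphi))$ which has the traces prescribed in \eqref{eq:poisson} and satisfies
\begin{equation}\label{eq:weak}
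\int_{\Omega(\varphi)}\nabla U\cdot\nabla\psi\dx=\int_{\Omega(\varphi)}F\psi\dx\qquad\text{for all }\psi\in H_0^1(\Omega(\varphi)).
\end{equation}
Thus $U_\varphi(F,h)$ is well defined. We also recall that composition with the diffeomorphism $\tau_\varphi$ maps $H^1(\Omega(\varphi))$ onto $H^1(\Omega)$ and $H^1_0(\Omega(\varphi))$ onto $H_0^1(\Omega)$, obeys the chain rule, and commutes with taking traces, see \cite[Chapter 2]{Necas}.

For a sequence $\varphi_n\to\varphi$ in $\Om$ we abbreviate
\[
\tau_n=\tau_{\varphi_n},\qquad b_n=|\det D\tau_n|,\qquad A_n=b_n(D\tau_n)^{-1}(D\tau_n)^{-\top},
\]
and write $\tau$, $b$, $A$ for the same objects formed with $\varphi$. They are continuous on the compact set $\overline D$, the scalars are positive, the matrices are positive definite, and $b_n\to b$, $A_n\to A$ uniformly. Hence there is $\alpha>0$ such that
\begin{equation}\label{eq:alpha}
\alpha\le b_n\le\alpha^{-1}\quad\text{and}\quad A_n\xi\cdot\xi\ge\alpha|\xi|^2\qquad\text{on }\overline D,\text{ for all }n\text{ and all }\xi\in\R^d,
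\end{equation}
and the same bounds hold for $b$ and $A$.

\begin{lemma}\label{lem:comp}
If $\varphi_n\to\varphi$ in $\Om$ and $z_n\to z$ in $L^2(D)$, then $z_n\circ\tau_n\to z\circ\tau$ and $z_n\circ\tau_n^{-1}\to z\circ\tau^{-1}$ in $L^2(D)$.
\end{lemma}

\begin{proof}
Let $(T_n,T)$ be either $(\tau_n,\tau)$ or $(\tau_n^{-1},\tau^{-1})$. Then $T_n\to T$ uniformly. For the inverses this holds because $\|\tau_n^{-1}-\tau^{-1}\|_\infty=\|\tau^{-1}\circ\tau-\tau^{-1}\circ\tau_n\|_\infty$ and $\tau^{-1}$ is uniformly continuous. By \eqref{eq:alpha} and a change of variables, composition with $T_n$ or $T$ has norm at most $\alpha^{-1/2}$ on $L^2(D)$. For $k\in C(\overline D)$ we thus have, with all norms in $L^2(D)$,
\[
\|z_n\circ T_n-z\circ T\|\le\alpha^{-1/2}\big(\|z_n-k\|+\|z-k\|\big)+\|k\circ T_n-k\circ T\| .
\]
The right-hand side tends to $2\alpha^{-1/2}\|z-k\|$, which can be made arbitrarily small by the choice of $k$.
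\end{proof}

The next result contains the only estimate for the state equation that we need.

\begin{proposition}\label{prop:state}
For fixed $F\in L^2(D)$ and $h\in H^{1/2}(\Sigma)$, the map $\varphi\mapsto U_\varphi(F,h)$ is continuous from $\Om$ to $L^2(D)$.
\end{proposition}

\begin{proof}
Let $\varphi_n\to\varphi$ and set
\[
y_n=U_{\varphi_n}(F,h)\circ\tau_n,\qquad y=U_\varphi(F,h)\circ\tau,\qquad \widehat F_n=b_n\,(F\circ\tau_n),\qquad \widehat F=b\,(F\circ\tau).
\]
Changing variables in \eqref{eq:weak} gives, for all $\psi\in H_0^1(\Omega)$,
\[
\int_\Omega A_n\nabla y_n\cdot\nabla\psi\dx=\int_\Omega\widehat F_n\psi\dx,
\qquad
\int_\Omega A\nabla y\cdot\nabla\psi\dx=\int_\Omega\widehat F\psi\dx .
\]
Since $\tau_n$ and $\tau$ fix $\Sigma$ pointwise, both $y_n$ and $y$ have trace $h$ on $\Sigma$ and trace $0$ on $\Gamma$. Hence $e_n=y_n-y$ belongs to $H_0^1(\Omega)$. We take $\psi=e_n$ and subtract:
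\[
\int_\Omega A_n\nabla e_n\cdot\nabla e_n\dx=\int_\Omega(\widehat F_n-\widehat F)e_n\dx+\int_\Omega(A-A_n)\nabla y\cdot\nabla e_n\dx .
\]
From \eqref{eq:alpha} and the Poincar\'e inequality $\|e_n\|_{L^2(\Omega)}\le c_P\|\nabla e_n\|_{L^2(\Omega)}$ we obtain
\[
\alpha\|\nabla e_n\|_{L^2(\Omega)}\le c_P\|\widehat F_n-\widehat F\|_{L^2(\Omega)}+\|A-A_n\|_{L^\infty(\Omega)}\|\nabla y\|_{L^2(\Omega)} .
\]
The right-hand side tends to zero, by Lemma~\ref{lem:comp} and the uniform convergence of $b_n$ and $A_n$. As $y_n$ and $y$ vanish outside $\Omega$, it follows that $y_n\to y$ in $L^2(D)$. Lemma~\ref{lem:comp} now gives $y_n\circ\tau_n^{-1}\to y\circ\tau^{-1}$ in $L^2(D)$, which is the claim.
\end{proof}

\begin{corollary}\label{cor:R}
For each $g\in H^{1/2}(\Sigma)$, the function $R(\cdot,g)$ is continuous on $\Om$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:state} with $(F,h)=(f,g_r)$ and $(F,h)=(0,g)$, and use \eqref{eq:J1}.
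\end{proof}

\subsection{Existence of optimal deformation fields}

The two existence results \cite[Theorems 1 and 2]{KS} can now be proved together.

\begin{theorem}\label{thm:existence}
Under Assumption~\ref{ass}, the functionals $J^*$ and $J_\varepsilon$, $\varepsilon>0$, attain finite minima on $\Om$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:R}, each of them is a supremum of continuous functions. It is therefore lower semicontinuous, with values in $(-\infty,+\infty]$, and attains its minimum on the compact set $\Om$. The minimum is finite because $J^*(\circphi)=J_\varepsilon(\circphi)=0$.
\end{proof}

\section{From low-regret to no-regret}\label{sec:limit}

We now let $\varepsilon$ tend to zero, and compare first the optimal values and then the optimal fields. Put $c_{\Q}=\|\max\{-g_a,g_b\}\|_{L^2(\Sigma)}$.

\begin{lemma}\label{lem:gap}
Under Assumption~\ref{ass}, for every $\varepsilon>0$,
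\[
0\le\min_{\Om}J^*-\min_{\Om}J_\varepsilon\le\frac{c_{\Q}^2}{2}\,\varepsilon .
\]
\end{lemma}

\begin{proof}
Every $g\in\Q$ satisfies $\|g\|_{L^2(\Sigma)}\le c_{\Q}$. Hence $J_\varepsilon\le J^*\le J_\varepsilon+c_{\Q}^2\varepsilon/2$ on $\Om$ by \eqref{eq:functionals}, and it remains to take minima.
\end{proof}

We arrive at the main result, which is \cite[Theorem 3]{KS}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\varepsilon_n>0$ tend to zero, and let $\varphi_n\in\Om$ be a minimizer of $J_{\varepsilon_n}$. Then $(\varphi_n)$ has a subsequence which converges in $C^2(\overline D;\R^d)$. The limit $\varphi_0$ of any such subsequence belongs to $\Om$ and minimizes $J^*$ over $\Om$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fields}, convergent subsequences exist and their limits lie in $\Om$. Pass to any one of them, so that $\varphi_n\to\varphi_0$. Fix $\varphi\in\Om$ and $g\in\Q$. By \eqref{eq:functionals} and the minimality of $\varphi_n$,
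\[
R(\varphi_n,g)-\frac{\varepsilon_n}{2}\|g\|_{L^2(\Sigma)}^2\le J_{\varepsilon_n}(\varphi_n)\le J_{\varepsilon_n}(\varphi)\le J^*(\varphi).
\]
Since $g$ is fixed, Corollary~\ref{cor:R} shows that the left-hand side tends to $R(\varphi_0,g)$. Thus $R(\varphi_0,g)\le J^*(\varphi)$. Taking the supremum over $g\in\Q$ gives $J^*(\varphi_0)\le J^*(\varphi)$.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

The subsequential convergence of low-regret to no-regret deformation fields was derived from the compactness of $\Om$ and the continuity of the regret for each fixed datum. The box constraints entered only through $0\in\Q$ and in Lemma~\ref{lem:gap}. Under Assumption~\ref{ass}, Theorems~\ref{thm:existence} and~\ref{thm:main} therefore hold, with the same proofs, for every set $\Q\subset H^{1/2}(\Sigma)$ containing $0$, bounded or not. They also hold for the regret $J(\varphi,g)-J(\circphi,g)$ without linearization, since it is continuous in $\varphi$ by Proposition~\ref{prop:state}.

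The adjoint state and the Fenchel transform keep their role in the gradient formula and the numerical method of \cite[Sections 4 and 5]{KS}, which were not addressed here. The argument gives no rate of convergence for the deformation fields themselves, and it would be of interest to find conditions under which such a rate holds.

\end{document}
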